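# Semidefinite approximation for mixed binary quadratic maximization with exact nulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interference suppression one seeks a vector of maximum norm in dimension $N$ such that $M$ linear forms have modulus at most one and some $Q$ of them have squared modulus at most $\epsilon$. The known guarantee for the semidefinite programming (SDP) relaxation of this mixed binary problem is proportional to $\epsilon$, so it says nothing about exact nulls. We prove guarantees independent of $\epsilon$ for every $Q<N$. Let $\kappa=N/(N-Q)$. In the real case, the worst-case gap at $\epsilon=0$ is $\Theta(\kappa^2+\min\{N,\ln M\})$ for $M\ge 2N$. We also determine, for every $\epsilon$, the exact worst-case loss in optimal value caused by the binary variables; at $\epsilon=0$ it is $\lceil\kappa\rceil^2$. In the complex case, the gap has the same order up to a factor $\min\{N-Q,\ln(eM/N)\}$ on the term $\kappa^2$. No finite bound exists if $Q\ge N$ or if constraints of rank two are allowed.

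**Key words.** mixed binary quadratic programming, semidefinite relaxation, approximation bound, null steering, discrepancy

**AMS subject classifications.** 90C22, 90C20, 90C11, 52A40

## 1. Introduction

An antenna array can protect selected receivers by placing nulls in their directions. When the designer also chooses which receivers to protect, maximizing the array gain is a mixed binary quadratically constrained quadratic program. This paper studies how much the nulls cost and how well the SDP relaxation estimates the optimal gain.

**The maximization model.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $h_1,\dots,h_M$ span $\mathbb F^N$, and let $0\le\epsilon\le1$. Consider

$$
\begin{aligned}
v_{\rm QP}(\epsilon)=\max_{w\in\mathbb F^N,\ \beta}\quad&\|w\|^2\\
\text{s.t.}\quad&|h_i^Hw|^2\le\beta_i\epsilon+(1-\beta_i),\quad i=1,\dots,M,\\
&\textstyle\sum_i\beta_i=Q,\qquad\beta\in\{0,1\}^M.
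\end{aligned}\tag{P}
$$

This is the maximization model of Xu, Hong and Luo [1] with constraint matrices $H_i=h_ih_i^H$, as produced by single-antenna receivers. Their relaxation is

$$
\begin{aligned}
v_{\rm SDP}(\epsilon)=\max_{X\succeq0,\ \beta}\quad&\operatorname{Tr}X\\
\text{s.t.}\quad&h_i^HXh_i\le\beta_i\epsilon+(1-\beta_i),\quad i=1,\dots,M,\\
&\textstyle\sum_i\beta_i=Q,\qquad\beta\in[0,1]^M.
\end{aligned}\tag{SDP}
$$

For general positive semidefinite $H_i$, they bound the *gap* $v_{\rm SDP}/v_{\rm QP}$, the reciprocal of the approximation ratio, by $O(\epsilon^{-1}\ln M)$. They set aside $\epsilon=0$ because the gap is infinite in their Example 3.1.

That example uses identity matrices, so one selected constraint forces $w=0$. In (P), a selected constraint removes only one dimension. This suggests a question: *if fewer than $N$ nulls are requested, is the gap at $\epsilon=0$ bounded independently of the data, and what is its order?* Counting dimensions does not settle it, since the $h_i$ may be arbitrarily ill-conditioned.

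**Our Contributions.** Except in Section 6, we assume $1\le Q<N$ and write

$$
d=N-Q,\qquad\kappa=N/d,\qquad k=\lceil\kappa\rceil,\qquad\Lambda=\min\{N,4\ln(2M)\}.
$$

i) In the real case, $v_{\rm QP}(\epsilon)\ge\big(\sqrt\epsilon+(1-\sqrt\epsilon)/k\big)^2v_{\rm QP}(1)$. The constant is best possible for all $N,Q,\epsilon$. In particular, up to $N/2$ nulls cost at most a factor of four, and one null can already cost that much.

ii) In the real case, the gap is at most $(\sqrt\Lambda+44\kappa)^2$ for every $\epsilon$. Thus the cost of the nulls is added to the usual logarithmic loss. At $\epsilon=0$, this order is tight for all $M\ge2N$.

iii) In the complex case, the gap is $O\big(\Lambda+\kappa^2\min\{d,\ln(eM/N)\}\big)$. At $\epsilon=0$ and for $M\ge2N$, this is tight whenever one of $\kappa$, $d$ and $M/N$ is bounded.

The procedure in [1] fixes the binary variables before sampling. We sample first and select the nulls while correcting the sample.

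**Related Literature.** Without binary variables, logarithmic bounds are due to Nemirovski, Roos and Terlaky [2]; see Luo et al. [3] for the complex case. Xu and Hong [4] treat further mixed binary minimization models. We know of no earlier data-independent bound for (P) at $\epsilon=0$.

Our proofs draw on several existing ideas. The vertex count in Theorem 3.1 is a classical device behind Carathéodory theorems for faces; see Lawrence and Soltan [5]. Dobbins [6] and Dobbins and Frick [7] prove stronger barycentric decompositions, and products of simplices also serve as extremal examples in [7]. Lemma 3.2 adapts an inequality of Artstein-Avidan et al. [8, Theorem 1.9], which builds on work of Rogers and Shephard and of Colesanti.

The complex procedure uses the optimal designs of Kiefer and Wolfowitz [9] and an averaging step like that of volume sampling [10]. It controls the constraints by a potential method from discrepancy theory [11, 12], with a quadratic-variation correction as in self-normalized martingale inequalities [13]. We prove the versions we need.

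**Notations.** The superscript $H$ denotes conjugate transposition, and $\|\cdot\|$ is the Euclidean norm. We put $\|w\|_h=\max_i|h_i^Hw|$. A vector $w$ *has $Q$ nulls* if $h_i^Hw=0$ for at least $Q$ indices. Complex Gaussian vectors are circularly symmetric.

## 2. The SDP relaxation and the randomization scheme

Given an optimal $X$ for (SDP), we draw $\xi\sim\mathcal N_{\mathbb F}(0,X)$, add a correction that creates $Q$ nulls, and rescale. The following lemma states what the correction must achieve.

**Lemma 2.1.** *Let $\mu$ be a probability vector and $A\ge0$. Suppose that for each $\xi\ne0$ there is a $y\perp\xi$ such that $\xi+y$ has $Q$ nulls and*

$$
\|y\|_h\le A\Big(\sum_i\mu_i|h_i^H\xi|^2\Big)^{1/2}.\tag{2.1}
$$

*Then $v_{\rm SDP}(\epsilon)\le(\sqrt\Lambda+A)^2v_{\rm QP}(0)\le(\sqrt\Lambda+A)^2v_{\rm QP}(\epsilon)$.*

*Proof.* The vector $(\xi+y)/\|\xi+y\|_h$ is feasible at $\epsilon=0$, and $\|\xi+y\|\ge\|\xi\|$. Hence, for every $\xi$,

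$$
\|\xi\|\le\sqrt{v_{\rm QP}(0)}\,\Big[\|\xi\|_h+A\Big(\sum_i\mu_i|h_i^H\xi|^2\Big)^{1/2}\Big].\tag{2.2}
$$

Take $\xi=X^{1/2}g$ with $g$ standard Gaussian. Since $h_i^HXh_i\le1$, we have

$$
\mathbb E|h_i^H\xi|^2\le1,\qquad\|\xi\|_h\le\|g\|,\qquad\mathbb E\exp(|h_i^H\xi|^2/4)\le\sqrt2.
$$

The last two bounds and Jensen's inequality give $\mathbb E\|\xi\|_h^2\le\Lambda$. Now take $L^2$ norms in (2.2) and use $\mathbb E\|\xi\|^2=\operatorname{Tr}X$. ∎

For small $d$, Auerbach's maximal-determinant argument suffices.

**Lemma 2.2.** *In both fields, $v_{\rm SDP}(\epsilon)\le N^2v_{\rm QP}(0)$.*

*Proof.* Renumber so that $h_1,\dots,h_N$ maximize the absolute determinant among all choices of $N$ vectors. Define $b_j$ by $h_i^Hb_j=\delta_{ij}$ for $i,j\le N$. Cramer's rule gives $\|b_j\|_h\le1$, and $b_j$ has $N-1\ge Q$ nulls. Thus $\|b_j\|^2\le v_{\rm QP}(0)$. With $\xi$ as above, take $L^2$ norms in $\xi=\sum_{j\le N}(h_j^H\xi)b_j$. ∎

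## 3. Approximation bounds for the real case

Throughout this section, $\mathbb F=\mathbb R$.

### 3.1. The exact cost of the binary variables

At $\epsilon=1$ the binary variables have no effect, so $v_{\rm QP}(1)$ is the optimal value without suppression.

**Theorem 3.1.** *For every $\epsilon\in[0,1]$,*

$$
v_{\rm QP}(\epsilon)\ge\rho^2\,v_{\rm QP}(1),\qquad\text{where }\ \rho=\sqrt\epsilon+\frac{1-\sqrt\epsilon}{k}.
$$

*Proof.* Let $\xi\ne0$ satisfy $\|\xi\|_h\le1$, and choose $s_i\in\{\pm1\}$ with $s_ih_i^T\xi\ge0$. Consider the tuples $(w_1,\dots,w_k)$ such that

$$
\sum_lw_l=\xi,\qquad\xi^Tw_l=\|\xi\|^2/k,\qquad s_ih_i^Tw_l\ge0\quad\text{for all }i,l.
$$

These conditions imply $|h_i^Tw_l|\le|h_i^T\xi|$, and they hold for $w_l=\xi/k$. They therefore define a nonempty polytope. Take a vertex, and let

$$
W_l=\{y\perp\xi:\ h_i^Ty=0\text{ whenever }h_i^Tw_l=0\}.
$$

If $y_l\in W_l$ and $\sum_ly_l=0$, both tuples $(w_l\pm\delta y_l)_l$ lie in the polytope for small $\delta>0$. Hence every $y_l$ is zero. The sum of the $W_l$ is therefore direct, and

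$$
\sum_l\dim W_l\le N-1<kd.
$$

Some $l$ has $\dim W_l\le d-1$. The forms vanishing at $w_l$ then have a common kernel of dimension at most $d$, so $w_l$ has $Q$ nulls.

Put $w=\sqrt\epsilon\,\xi+(1-\sqrt\epsilon)w_l$. Then $\|w\|_h\le1$, and $|h_i^Tw|\le\sqrt\epsilon$ at every null of $w_l$. Thus $w$ is feasible for (P). Finally, $\xi^Tw=\rho\|\xi\|^2$ gives $\|w\|\ge\rho\|\xi\|$. ∎

Finding the vertex is a linear program. Applied after the rounding in [2], it gives an $O(\kappa^2\ln M)$ approximation in randomized polynomial time. We next show that the gap is bounded by the sum of these two factors.

### 3.2. A correction procedure

For $\phi\in\mathbb R^N$, define the norm

$$
\nu(\phi)=\min\Big\{\sum_i|p_i|:\ \sum_ip_ih_i=\phi\Big\}.
$$

Let $p(\phi)$ be the minimizer of least Euclidean norm, which is a measurable choice. Give $\phi$ the density $e^{-\nu}/Z$, and set

$$
\mu_i=\mathbb E|p_i(\phi)|/N.\tag{3.1}
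$$

Differentiating $\int e^{-s\nu}=s^{-N}Z$ at $s=1$ gives $\mathbb E\nu(\phi)=N$, so $\mu$ is a probability vector. The $h_i$ with $\mu_i>0$ span $\mathbb R^N$, since their span contains $\phi$ almost surely.

In the next two lemmas, $W\subseteq\mathbb R^N$ is a subspace of dimension $n\ge1$ with orthogonal projection $\Pi$. The numbers $r_i\ge0$ satisfy $\Pi h_i=0$ whenever $r_i=0$. We put

$$
\sigma=\sum_i\mu_ir_i,\qquad K_L=\operatorname{conv}\Big\{\pm\frac{\Pi h_i}{\min\{r_i,L\}}:\ r_i>0\Big\},\qquad0<L\le\infty.
$$

Each $K_L$ is a full-dimensional polytope in $W$, and it grows as $L$ decreases. The same weights (3.1) serve for every choice of $W$ and $r$.

**Lemma 3.2.** *For $0<L<\infty$, we have $\operatorname{vol}K_L\le e^{N\sigma/L}\operatorname{vol}K_\infty$.*

*Proof.* The norm on $W$ with unit ball $K_L$ is

$$
\nu_L(z)=\min\Big\{\sum_i\min\{r_i,L\}|q_i|:\ \sum_iq_i\Pi h_i=z\Big\},
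$$

and $\int_We^{-\nu_L}=n!\operatorname{vol}K_L$. Let $q(z)$ be the minimizer of least Euclidean norm, and put

$$
b(z)=\sum_{i:\,r_i>L}q_i(z)h_i,\qquad a(z)=z-\Pi b(z).
$$

Then $\nu_\infty(a(z))+L\nu(b(z))\le\nu_L(z)$. On $W\times\mathbb R^N$, make the change of variables

$$
\phi'=\phi-Lb(z),\qquad z'=z+\Pi\phi'/L=a(z)+\Pi\phi/L.
$$

Each of its two steps translates one variable by a measurable function of the other. It is therefore a measure-preserving bijection. The triangle inequality gives

$$
\nu_\infty(z')+\nu(\phi')\le\nu_L(z)+\nu(\phi)+\frac1L\sum_ir_i|p_i(\phi)|.
$$

Exponentiate the negative of both sides, integrate, and divide by $n!Z$. By Jensen's inequality,

$$
\operatorname{vol}K_\infty\ge\operatorname{vol}K_L\cdot\mathbb E\exp\Big(-\frac1L\sum_ir_i|p_i(\phi)|\Big)\ge e^{-N\sigma/L}\operatorname{vol}K_L.\qquad∎
$$

**Lemma 3.3.** *For $0<L<\infty$, there are a vector $y\in W$ and a set $J$ of at least $n-eN\sigma/L$ indices such that:*

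- *$|h_i^Ty|\le\min\{r_i,L\}$ for all $i$;*
- *$|h_i^Ty|=r_i$ for $i\in J$;*
- *the vectors $\Pi h_i$, $i\in J$, are linearly independent.*

*Proof.* Triangulate the boundary of $K_L$ without adding vertices. Label each vertex by one index $i$ that produces it, and call it *capped* if $r_i>L$. Let $t$ be the least number of capped vertices in an $(n-1)$-simplex of the triangulation.

Join each such simplex to the origin and multiply its capped vertices by $e$. The enlarged simplices lie in $K_{L/e}$. Their interiors remain disjoint, because each stays in its original cone. Hence

$$
\operatorname{vol}K_{L/e}\ge e^t\operatorname{vol}K_L\ge e^t\operatorname{vol}K_\infty.
$$

Lemma 3.2 gives $t\le eN\sigma/L$.

Take a simplex with $t$ capped vertices. Choose $y\in W$ such that $y^Tz\le1$ on $K_L$, with equality on this simplex, and let $J$ consist of the labels of its uncapped vertices. The first two properties follow from the definition of $K_L$. The third holds because the $n$ vertices of the simplex are linearly independent. ∎

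**Table 3.1.** *The correction procedure for the real case ($d\ge7$, $\xi\ne0$).*

> **S0.** Set $w=\xi$. Choose $s_i\in\{\pm1\}$ with $s_ih_i^T\xi\ge0$. Put $g=\sum_i\mu_is_ih_i$ and $\sigma=g^T\xi>0$.
>
> **S1.** Let $V=\{y:h_i^Ty=0\text{ whenever }h_i^Tw=0\}$ and $m=\dim V$. If $m\le d$, return $w$.
>
> **S2.** Apply Lemma 3.3 with $W=V\cap\{\xi,g\}^\perp$, $r_i=|h_i^Tw|$ and $L=4eN\sigma/m$ to obtain $y$ and $J$.
>
> **S3.** Replace $w$ by whichever of $w+y$ and $w-y$ has more nulls in $J$. Go to S1.

### 3.3. Analysis of the approximation ratio

**Theorem 3.4.** *For $\mathbb F=\mathbb R$ and every $\epsilon\in[0,1]$,*

$$
v_{\rm SDP}(\epsilon)\le(\sqrt\Lambda+44\kappa)^2\,v_{\rm QP}(\epsilon).
$$

*Proof.* If $d\le6$, then $N\le6\kappa$ and Lemma 2.2 applies. Otherwise run Table 3.1.

Every step satisfies $|h_i^Ty|\le|h_i^Tw|$. It therefore preserves the existing nulls and the inequalities $s_ih_i^Tw\ge0$. Since also $y\perp g$, we have throughout

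$$
\sum_i\mu_i|h_i^Tw|=g^Tw=\sigma.
$$

Thus the quantity $\sigma$ in Lemma 3.3 is the same in every round.

In S2 we have $m\ge8$, so $|J|\ge m-2-m/4\ge m/2$. Each index of $J$ is a null of $w+y$ or of $w-y$. Step S3 therefore annihilates at least $m/4$ forms that are independent on $V$, and the next value of $m$ is at most $3m/4$.

The procedure consequently stops, and its output has $N-m\ge Q$ nulls. The values of $m$ used in S2 exceed $d$ and decrease geometrically, so their reciprocals sum to at most $4/d$. The total correction is orthogonal to $\xi$ and satisfies

$$
\|w-\xi\|_h\le16e\kappa\sigma\le44\kappa\Big(\sum_i\mu_i|h_i^T\xi|^2\Big)^{1/2}.
$$

Lemma 2.1 completes the proof. ∎

## 4. Approximation bounds for the complex case

Over $\mathbb C$, the equality $|h_i^Hy|=|h_i^Hw|$ does not produce a null of $w\pm y$. We instead create the nulls one at a time, using short and nearly orthogonal steps.

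### 4.1. A correction procedure

Let $\pi$ maximize $\ln\det\sum_i\pi_ih_ih_i^H$ over probability vectors. As in [9], first-order optimality gives

$$
h_j^H\Big(\sum_i\pi_ih_ih_i^H\Big)^{-1}h_j\le N\quad\text{for all }j.
$$

Define

$$
\mu_i=\tfrac12(\pi_i+1/M),\qquad c_i=2N\mu_i,\qquad G=\sum_ic_ih_ih_i^H,\qquad u_i=G^{-1/2}h_i.
$$

Then

$$
\sum_ic_iu_iu_i^H=I,\qquad\|u_i\|\le1,\qquad c_i\ge N/M.\tag{4.1}
$$

Given $\xi\ne0$, put $x_0=G^{1/2}\xi$ and $f=G^{-1/2}\xi$. In the coordinates $x=G^{1/2}w$, we have $u_i^Hx=h_i^Hw$ and $f^Hx=\xi^Hw$. Since (2.1) is homogeneous, we may scale $\xi$ so that

$$
2\kappa^2\sum_i\mu_i|h_i^H\xi|^2=1,\qquad\text{that is,}\qquad\|x_0\|^2=d^2/N.\tag{4.2}
$$

We use the following parameters and potential function:

$$
\lambda=\sqrt{\ln(eM/N)}\ge1,\qquad\theta=24/d,\qquad\psi(z)=e^z-1-z\ge0.
$$

Below, $j$ ranges over $1,\dots,M$, and $\omega$ ranges over the fourth roots of unity.

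**Table 4.1.** *The correction procedure for the complex case ($d\ge24$).*

> **S0.** Set $x=x_0$, $V=f^\perp$ and all $z_{j\omega}=0$. No index is frozen. Perform S1–S4 for $s=0,\dots,Q-1$.
>
> **S1.** Put
> $$\Psi=\sum_{j,\omega}\psi(z_{j\omega}),\qquad g=\sum_{j,\omega}(e^{z_{j\omega}}-1)\omega u_j,\qquad R=\frac1\Psi\sum_{j,\omega}\psi(z_{j\omega})u_ju_j^H,$$
> with $R=0$ if $\Psi=0$. Let $P$ and $P'$ be the orthogonal projections onto $V$ and $V\cap\{x,g\}^\perp$.
>
> **S2.** Call $i$ *admissible* if $P'u_i\ne0$ and
> $$(P'u_i)^HR(P'u_i)+\|(P-P')u_i\|^2\le\theta\|P'u_i\|^2.\tag{4.3}$$
> Choose an admissible $i$ minimizing $|u_i^Hx|/\|P'u_i\|$. Set $y_s=-(u_i^Hx)P'u_i/\|P'u_i\|^2$.
>
> **S3.** Add $y_s$ to $x$. Add $t_{j\omega}-t_{j\omega}^2/2$ to $z_{j\omega}$, where $t_{j\omega}=\lambda\operatorname{Re}\big((\omega u_j)^Hy_s\big)$.
>
> **S4.** Freeze every $j$ with $|u_j^H(x-x_0)|>145\lambda$. Intersect $V$ with $u_i^\perp$ and with $u_j^\perp$ for all frozen $j$.

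After S3 we have $u_i^Hx=0$. Step S4 preserves this null and prevents $i$ from being chosen again. It also keeps $u_j^Hx$ and $z_{j\omega}$ constant once $j$ is frozen.

### 4.2. Analysis of the approximation ratio

**Lemma 4.1.** *As long as each round starts with at most $d/4$ frozen indices, an admissible index exists. Over those rounds, $\|x\|^2\le2d$ and*

$$
\|y_s\|\le2,\qquad\sum_s\|y_s\|^2\le2d,\qquad\sum_s|u_j^Hy_s|^2\le104\quad\text{for all }j.\tag{4.4}
$$

*Proof.* In round $s$, give index $i$ the weight $c_i\|P'u_i\|^2$. By (4.1), the total weight is

$$
\operatorname{Tr}P'\ge N-3-s-d/4.
$$

Multiplying the left side of (4.3) by $c_i$ and summing gives $\operatorname{Tr}(RP')+\operatorname{Tr}(P-P')\le3$. The inadmissible indices therefore have weight at most $3/\theta=d/8$. Since $d\ge24$, the admissible indices have weight at least

$$
m_s:=N-s-d/2>d/2.
$$

Let $x_s$ be the value of $x$ after $s$ rounds. Since $\sum_ic_i|u_i^Hx_s|^2=\|x_s\|^2$, the choice in S2 gives $\|y_s\|^2\le\|x_s\|^2/m_s$. Because $y_s\perp x_s$ and $m_{s+1}+1=m_s$,

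$$
(m_{s+1}+1)\|x_{s+1}\|^2\le(m_s+1)\|x_s\|^2\le\dots\le N\|x_0\|^2=d^2.
$$

It follows that $\|x\|^2\le2d$ and

$$
\|y_s\|^2\le\frac{d^2}{m_s(m_s+1)}.
$$

This proves the first bound in (4.4), and the second follows by telescoping.

For the third, let $a_s=Pu_i/\|Pu_i\|$, where $i$ is the index chosen in round $s$. This vector lies in the current $V$ and is orthogonal to every later $V$. Hence the $a_s$ are orthonormal. The squared sine of the angle between $Pu_i$ and $P'u_i$ is

$$
\|(P-P')u_i\|^2/\|Pu_i\|^2\le\theta.
$$

We can therefore write $y_s=\alpha_sa_s+b_s$ with $|\alpha_s|\le2$ and $\|b_s\|^2\le\theta\|y_s\|^2$. Using $\|u_j\|\le1$,

$$
\sum_s|u_j^Hy_s|^2\le8\sum_s|u_j^Ha_s|^2+2\theta\sum_s\|y_s\|^2\le8+96.\qquad∎
$$

**Lemma 4.2.** *At most $d/4$ indices are ever frozen.*

*Proof.* We use induction on the rounds, so Lemma 4.1 is available up to and including the current round.

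For real $t$ and $z$, we have $e^{t-t^2/2}\le1+t+t^2/2$ and $e^z\ge2z$. These give

$$
\psi(z+t-t^2/2)-\psi(z)\le(e^z-1)t+\tfrac12(e^z+1)t^2\le(e^z-1)t+\big(\psi(z)+\tfrac32\big)t^2.
$$

Apply this to $(z_{j\omega},t_{j\omega})$ and sum. The linear terms total $\lambda\operatorname{Re}(g^Hy_s)=0$. By (4.3) and (4.1),

$$
\sum_{j,\omega}\psi(z_{j\omega})t_{j\omega}^2\le\lambda^2\theta\Psi\|y_s\|^2,\qquad
\sum_{j,\omega}t_{j\omega}^2=2\lambda^2\sum_j|u_j^Hy_s|^2\le\frac{2\lambda^2M}{N}\|y_s\|^2.
$$

Put $\Psi_*=3M/(N\theta)=Md/(8N)$. Round $s$ then multiplies $\Psi+\Psi_*$ by at most $1+\lambda^2\theta\|y_s\|^2$. Initially $\Psi=0$, so after the current round (4.4) gives

$$
\Psi\le\Psi_*e^{48\lambda^2}.
$$

If $j$ is frozen, some $\omega$ satisfies $\operatorname{Re}\big((\omega u_j)^H(x-x_0)\big)>145\lambda/\sqrt2$. The last bound in (4.4) yields

$$
z_{j\omega}\ge(145/\sqrt2-52)\lambda^2\ge50\lambda^2.
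$$

Each frozen index thus contributes at least $e^{50\lambda^2}/2$ to $\Psi$. Their number is at most $2\Psi_*e^{-2\lambda^2}\le d/4$. ∎

**Theorem 4.3.** *For $\mathbb F=\mathbb C$ and every $\epsilon\in[0,1]$,*

$$
v_{\rm SDP}(\epsilon)\le\Big(\sqrt\Lambda+208\,\kappa\sqrt{\min\{d,\ln(eM/N)\}}\Big)^2v_{\rm QP}(\epsilon).
$$

*Proof.* If $d\le23$, use Lemma 2.2. Otherwise, Lemmas 4.1 and 4.2 show that Table 4.1 completes all $Q$ rounds. Put $y=G^{-1/2}(x_Q-x_0)$. Then $y\perp\xi$, and $\xi+y$ has $Q$ nulls.

A round changes $u_j^Hx$ by at most $2$, and $j$ is frozen as soon as its total displacement exceeds $145\lambda$. Thus $\|y\|_h\le147\lambda$. We also have $\|y\|_h\le\|x_Q\|+\|x_0\|\le2\sqrt{2d}$.

Undoing the scaling (4.2) and using $147\sqrt2<208$, we obtain (2.1) with $A=208\kappa\min\{\sqrt d,\lambda\}$. Apply Lemma 2.1. ∎

## 5. Tightness of the bounds

The examples in this section apply to both fields.

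**Example 5.1.** Let $M\ge N-1+d$. Write $w=(Dt,z)$ with $t\in\mathbb F$, $z\in\mathbb F^{N-1}$ and a large parameter $D$. Since $N-1\ge d(k-1)$, the coordinates of $z$ can be split into $d$ blocks, each of size at least $k-1$. For each block $B$, use the $|B|+1$ linear forms

$$
t+z_j\quad(j\in B),\qquad t-\sum_{j\in B}z_j.
$$

Their average is $t$. This gives $N-1+d$ block forms, and we take the remaining forms to be copies of $t$.

Consider a feasible point of (P). If a copy of $t$ is selected, then $|t|\le\sqrt\epsilon\le\rho$. Otherwise only $2d-1$ block forms are unselected, so some block contains at most one of them. Averaging over that block again gives $|t|\le\rho$. In either case $|z_j|\le2$ for all $j$. Hence

$$
v_{\rm QP}(\epsilon)\le\rho^2D^2+4N,\qquad v_{\rm QP}(1)\ge D^2,
$$

where the second bound uses $t=1$ and $z=0$. Letting $D\to\infty$ shows that the constant in Theorem 3.1 is best possible.

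**Example 5.2.** This is a standard net construction. Let $M\ge2N$, and suppose that $n=\min\{N,\lfloor\log_{25}(M/2)\rfloor\}$ is positive. On the first $n$ coordinates, take as vectors $h_i$ a $\frac12$-net of the unit sphere with at most $25^n$ points. For each remaining coordinate use the form $\sqrt N\,w_j$. Repeat forms until there are $M$.

If $\|w\|_h\le1$, the first $n$ coordinates have norm at most $2$, so $v_{\rm QP}(1)\le5$. The projection onto those coordinates is feasible for (SDP) at $\epsilon=1$, so $v_{\rm SDP}(1)\ge n$.

Let $\Gamma_{\mathbb F}$ denote the supremum of $v_{\rm SDP}(0)/v_{\rm QP}(0)$ over all instances with given $M,N,Q$.

**Theorem 5.3.** *If $M\ge2N$, then*

$$
\Gamma_{\mathbb F}\ge\max\Big\{\frac{k^2}{2},\ \frac1{10}\min\{N,\lfloor\log_{25}(M/2)\rfloor\}\Big\}.
$$

*If in addition $Q=N-1$, then $\Gamma_{\mathbb F}=N^2$.*

*Proof.* Taking $\beta_i=Q/M$ and rescaling $X$ gives

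$$
v_{\rm SDP}(0)\ge(1-Q/M)\,v_{\rm SDP}(1)\ge v_{\rm SDP}(1)/2.
$$

The first claim now follows from Examples 5.1 and 5.2.

For $Q=N-1$, replace the $M-N$ copies of $t$ in Example 5.1 by $t/\sqrt N$. Nulling one of them still forces $t=0$, so $v_{\rm QP}(0)\le D^2/N^2+4N$. Set $\beta_i=Q/(M-N)\le1-1/N$ on these copies and $\beta_i=0$ elsewhere. Then $X=ww^H$ with $w=(D,0)$ is feasible for (SDP) at $\epsilon=0$. Letting $D\to\infty$ gives $\Gamma_{\mathbb F}\ge N^2$, and Lemma 2.2 gives the reverse inequality. ∎

**Table 5.1.** *The worst-case gap at $\epsilon=0$ for $M\ge2N$.*

| Parameters | $\mathbb F=\mathbb R$ | $\mathbb F=\mathbb C$ |
|---|---|---|
| $1\le Q<N$ | $\Theta(\Lambda+\kappa^2)$ | $\Omega(\Lambda+\kappa^2)$ and $O(\Lambda+\kappa^2\min\{d,\ln(eM/N)\})$ |
| $1\le Q<N$, with $\kappa$, $d$ or $M/N$ bounded | $\Theta(\Lambda+\kappa^2)$ | $\Theta(\Lambda+\kappa^2)$ |
| $Q=N-1$ | $N^2$ | $N^2$ |
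| $N\le Q<M$ (Example 6.1) | $\infty$ | $\infty$ |

## 6. Conclusion and Discussion

For rank-one constraints and $Q<N$, the SDP relaxation keeps a data-independent guarantee down to $\epsilon=0$. In either field, any fixed fraction below one of the $N$ degrees of freedom can be spent on exact nulls without changing the order of the classical logarithmic gap. The next example shows that both hypotheses are needed.

**Example 6.1.** First let $N\le Q<M$, and let every $N$ of the $h_i$ be independent. Then $v_{\rm QP}(0)=0$, whereas $v_{\rm SDP}(0)\ge(1-Q/M)v_{\rm SDP}(1)>0$.

Next let $1\le Q<N\le M$ and $w=(Dt,z)$. Replace $|h_i^Hw|^2$ by the rank-two form $|t|^2+|z_{j(i)}|^2$, where every coordinate of $z$ occurs at least once. Any selected constraint forces $t=0$, so $v_{\rm QP}(0)\le N-1$. The relaxation has value at least $(1-Q/M)D^2$, which is unbounded as $D\to\infty$.

Two questions remain. Our complex bounds do not match when $\kappa$, $d$ and $M/N$ all grow, and we do not know whether the extra factor in Theorem 4.3 is necessary. Also, Theorem 3.4 bounds the gap, but we have not shown that Table 3.1 runs in polynomial time. The polynomial-time guarantee obtained in Section 3 is $O(\kappa^2\ln M)$.
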